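# EXPLICIT RADII AND DECIDABLE AUDIT FRONTIERS FOR SMOOTH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gain that a small edit can guarantee from partial observations is known to follow a finite envelope of monomials in its budgets. The known proof supplies no radius, no constants and no algorithm. For networks with exponential units, the general decision procedure for such questions depends on Schanuel's conjecture. We prove that any $n+1$ Pfaffian functions of $n$ variables satisfy an approximate multiplicative relation, with explicit exponents and error, throughout an explicit neighborhood of the reference point. For a network of size $s$ with rational reference data, this gives the envelope down to a zero audit, with exponents of $\mathrm{poly}(s)$ bits and with radius and constants doubly exponential in $\mathrm{poly}(s)$. More generally, every first order sentence about these functions on a cube of radius $\varepsilon$ has a single truth value below an explicit radius, and that value is decidable unconditionally. For exponentials and logarithms, sentences with $k$ quantifier blocks have exactly the complexity of polynomial sentences with $k$ blocks. Gain at zero audit, minimum adapter rank, local minimality and Łojasiewicz exponents are therefore computable in polynomial space. Real reference data enter the bounds only through the sizes of nonzero polynomial expressions in those data. The radii are worst case bounds, too small for numerical use.

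## 1 INTRODUCTION

A network predicts too few wet mornings, and an adapter is attached to correct it. The record of wet ground says nothing about the shares of rain and the sprinkler, so the edit should leave those shares alone. A numerical search returns useful edits that disturb them less and less. Does some useful edit leave them exactly unchanged? At what precision could the search stop, and would a lower rank have been enough?

Anonymous (2026) formalized these questions. An edit is scored by its log score gain in the worst latent world compatible with the record. A trust budget $b$ limits the total change, and an audit budget $\beta$ limits the part that the observations do not require. That paper proves that the best gain is comparable to a maximum of minima of monomials in $b$ and $\beta$. It computes the exponents for special families and a radius for one designed network. Its examples show that neither a second order jet nor a long plateau of the gain exponent settles what happens at zero audit. For a general network, it leaves the exponents, the constants and the radius undetermined.

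The obstacle is arithmetic. With polynomial equations, root separation bounds say how small a nonzero quantity can be, so a finite precision decides exact questions. No general bound of this kind is known once exponentials appear. The theory of the real exponential field is known to be decidable only under Schanuel's conjecture (Macintyre & Wilkie, 1996), and exact training of sigmoid networks inherits this problem (Hankala et al., 2024). We show that separation bounds do hold near a reference point, for any number of nested transcendental units. There are three results.

- **A multiplicative relation with explicit constants** (Section 3). At each point of an explicit neighborhood, any $n+1$ nonvanishing Pfaffian functions of $n$ variables have a nontrivial product of bounded integer powers that is neither very large nor very small (Theorem 3.1).
- **The frontier of a smooth network** (Section 4). The envelope holds with an explicit radius and constants, uniformly in the ratio of the budgets (Corollary 4.2). A jet of exponential order determines it, and no change of slope occurs beyond an exponential audit precision. Examples show that exponential orders and doubly exponentially small radii are necessary.
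- **The local form of Tarski's exponential problem** (Section 5). All first order questions about small neighborhoods of a rational reference are decidable, with no conjecture. For exponentials and logarithms, each quantifier level has the same complexity as over the real field (Theorem 5.1).

Table 1: Local questions for networks with exponential units and rational reference data.

| Question | Earlier general result | This paper |
|---|---|---|
| Envelope in several budgets | Exists | Explicit radius and constants |
| Łojasiewicz inequality | Bound on the exponent | Exact exponent, explicit radius and constant |
| First order sentences | Decidable under Schanuel's conjecture | Decidable |
| Sentences with $k$ blocks | Algorithms with a feasibility oracle | $\Sigma_k\mathbb R$ complete |

Several ideas are inherited (Appendix A). The qualitative form of Theorem 3.1 is the valuation inequality of Wilkie (1996). Removing one transcendental function at a time by Rolle's theorem is the method of Khovanskii (1991), and Gabrielov (1995) already bounds Pfaffian Łojasiewicz exponents. What we add is an induction that also carries the constants and the radius, together with its consequences for decision problems.

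## 2 NETWORKS AT A FINITE INTERFACE

**Gain and costs.** Let $p_0>0$ be a law on a finite set $\Omega$, let $K$ be a column stochastic channel, and let $r$ be the image under $K$ of some law. For a positive law $q$, let $\pi_q$ minimize $\mathrm{KL}(\cdot\|p_0)$ among laws with observation $Kq$. Following Anonymous (2026), the gain, trust cost and audit are

$$\Gamma(q)=\min_{p:\,Kp=r}\mathbb E_p\log\frac q{p_0},\qquad D(q)=\mathrm{KL}(q\|p_0),\qquad B(q)=\mathrm{KL}(q\|\pi_q).$$

A network maps a parameter increment $\vartheta$ to a score $h(\vartheta)\in\mathbb R^\Omega$ with $h(0)=0$, and predicts $q_\vartheta\propto p_0e^{h(\vartheta)}$. Its frontier is

$$G(\varepsilon,b,\beta)=\max\{\Gamma(q_\vartheta):\|\vartheta\|_2\le\varepsilon,\ D(q_\vartheta)\le b,\ B(q_\vartheta)\le\beta\}.\tag{1}$$

Parameters may be tied, and they may be the factors of a low rank adapter.

**Circuits.** A *circuit* starts from its input variables and applies the gates

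$$v\pm v',\qquad vv',\qquad cv,\qquad e^v-1,\qquad \log(1+v),\qquad \tan v,\qquad \int_0^v e^{-ct-t^2}dt,$$

where each $c$ is a real constant. Every node vanishes at the origin. A circuit is *elementary* if it avoids the last two gates.

A smooth network takes this form when each unit is written as its reference value plus an increment. For example, $e^{c+v}-e^c=e^c(e^v-1)$, and $(c+v)^a-c^a=c^a(e^{a\log(1+v/c)}-1)$ for $c>0$. Thus tanh, logistic, softplus and SiLU units, softmax attention and layer normalization are elementary. The last two gates add sines and the exact GELU.

The constants are the weights and numbers read from the reference forward pass. For a tanh network they are rational when the weights and reference activations are. The *size* of a network counts its gates, its inputs and the entries of $p_0,K,r$, which are also treated as constants. An instance is *rational* if all its constants are, and its size then includes their bit lengths.

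**Pfaffian functions.** Fix a finite list $\mathbf c$ of real constants. Every polynomial below has integer coefficients in its variables and in $\mathbf c$. It has *weight at most $T$* if its total degree is at most $T$ and the absolute values of its coefficients sum to at most $2^T$.

A *chain* is a list $\phi=(\phi_1,\dots,\phi_m)$ of analytic germs at $0\in\mathbb R^n$ with

$$\phi_j(0)=0,\qquad \partial_i\phi_j=P_{ji}(x,\phi_1,\dots,\phi_j)\tag{2}$$

for polynomials $P_{ji}$. A *Pfaffian function* is a polynomial in $x$ and $\phi(x)$. Such data have *format $s$* if $n+m\le s$ and all weights are at most $2^s$. Circuits of size $s$ have format $O(s)$ (Appendix B.1).

**The constants.** The list $\mathbf c$ affects our bounds only through

$$\kappa(T)=T+\max\big\{\,\big|\log|P(\mathbf c)|\big|:\ P\text{ has weight at most }T,\ P(\mathbf c)\ne0\,\big\}.\tag{3}$$

Taking powers shows that $j\kappa(T)\le\kappa(jT)$ for positive integers $j$. Rational constants of total bit length $s$ have $\kappa(T)\le(s+2)T$, so in that case $\kappa(2^{\mathrm{poly}(s)})\le2^{\mathrm{poly}(s)}$. Here $\mathrm{poly}$ denotes a universal polynomial that may change between occurrences.

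## 3 ONE RELATION AMONG TOO MANY FUNCTIONS

Any $n+1$ polynomials in $n$ variables satisfy an algebraic identity, and the two largest terms of that identity must nearly balance. Transcendental functions need not satisfy any identity, but the balance persists.

**Theorem 3.1** (An explicit multiplicative relation). *Let $f_0,\dots,f_n$ be Pfaffian functions of $n$ variables with format $s$. There are $N=2^{\mathrm{poly}(s)}$ and $\Lambda=\kappa(2^{\mathrm{poly}(s)})$ with the following property. If $\|x\|_\infty\le e^{-\Lambda}$ and no $f_i(x)$ is zero, then*

$$\Big|\sum_{i=0}^n a_i\log|f_i(x)|\Big|\le\Lambda\quad\text{for some }a\in\mathbb Z^{n+1}\text{ with }0<\|a\|_\infty\le N.\tag{4}$$

*On any compact subset of an open set where the chain is analytic and satisfies its differential equations, (4) holds with the same $N$ and some finite $\Lambda$.*

The proof frees the last function of the chain, which adds one dimension. If (4) failed at a point, the $f_i$ could be used as coordinates there and moved along a ray in logarithmic scale. The induction hypothesis forces this path to continue forever and to converge to the origin. The freed equation then holds at both ends of the path. Rolle's theorem gives a tangency in between, which the induction hypothesis also forbids. Appendix B has the details.

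The relation controls where solvability can change. The hyperplanes $a\cdot\zeta=0$ with $a\in\mathbb Z^k$ and $0<\|a\|_\infty\le N$ cut $\mathbb R^k$ into open convex cones, called *chambers*. The *core* of a chamber is its convex subset on which $|a\cdot\zeta|>\Lambda$ for all these $a$. A chamber is *positive* if it lies in the positive orthant.

**Proposition 3.2** (Solvability is constant on cores). *Let a chain and at most $s$ polynomials $P_i$ have format $s$, counting $z$ and $v$ among the variables. Put*

$$A=\{z\in(0,\infty)^k:\ \text{some }x,v\text{ with }\|x\|_\infty\le z_1,\ \|v\|_\infty\le1\text{ satisfy all }P_i(z,v,x,\phi(x))\ge0\}.$$

*(a) For some $N=2^{\mathrm{poly}(s)}$ and $\Lambda=\kappa(2^{\mathrm{poly}(s)})$, the core of each positive chamber is contained in $-\log A$ or disjoint from it.*

*(b) Replace the bound on $x$ by $\|x\|_\infty\le\varepsilon$, where $\varepsilon>0$ is fixed and the chain is analytic near $[-2\varepsilon,2\varepsilon]^n$. The conclusion holds with the same $N$ and some finite $\Lambda$.*

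No regularity of the solution set is assumed. Appendix C.1 proves the proposition.

## 4 THE FRONTIER WITH EXPLICIT CONSTANTS

Take at most $s$ costs $A_2,\dots,A_k$ and at most $s$ rewards $E_j$, all Pfaffian of format $s$ and all zero at the origin. Define

$$\mathcal V(z)=\max\Big\{\min_jE_j(x):\ \|x\|_\infty\le z_1,\ A_i(x)\le z_i\text{ for }2\le i\le k\Big\}.\tag{5}$$

**Theorem 4.1** (An effective envelope). *There are $\Lambda=\kappa(2^{\mathrm{poly}(s)})$ and finitely many nonempty finite sets $V_i\subset\mathbb Q_{\ge0}^k$ such that*

$$e^{-\Lambda}H(z)\le\mathcal V(z)\le e^{\Lambda}H(z),\qquad H(z)=\max_i\min_{v\in V_i}z_1^{v_1}\cdots z_k^{v_k},\tag{6}$$

*for every $z\in[0,e^{-\Lambda}]^k$. Each exponent vector has $\mathrm{poly}(s)$ bits, whatever the constants. Here $0^0=1$, and an empty maximum is zero.*

The information projection and the worst world both have dual descriptions, which put (1) in the form (5).

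**Corollary 4.2** (The frontier of a network). *For every network of size $s$, the following hold with $\Lambda=\kappa(2^{\mathrm{poly}(s)})$.*

- *(i) $G(\varepsilon,b,\beta)$ satisfies (6) for all $(\varepsilon,b,\beta)\in[0,e^{-\Lambda}]^3$.*
- *(ii) Suppose $H\not\equiv0$, and fix $0<\varepsilon\le e^{-\Lambda}$ and $\alpha>0$. Then $G(\varepsilon,b,b^\alpha)\asymp b^{\gamma(\alpha)}$ as $b\downarrow0$. The function $\gamma$ does not depend on $\varepsilon$ and is affine for $\alpha\ge2^{\mathrm{poly}(s)}$.*
- *(iii) Two networks of size at most $s$ with the same interface and parameters have a common envelope $H$ if their scores share a Taylor polynomial of degree $2^{\mathrm{poly}(s)}$.*

Appendix C proves both statements.

**These orders are necessary.** Let $X,Y$ be independent uniform signs, let only $X$ be observed, and let its target mean be $1/2$. The scores $\vartheta X$ and $\vartheta X+\vartheta^{2^j}Y$ have size $O(j)$ and agree below degree $2^j$. The first has positive gain at zero audit, while the second has zero audit only at $\vartheta=0$. The score $(\vartheta^{2^j+1}-(\vartheta/2)^{2^j})X$ is rational of size $O(j)$, and for $b>0$ it has positive gain exactly when $\varepsilon>2^{-2^j}$. Thus the jet order and the radius can be improved only in the degree of the polynomial.

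## 5 WHAT DECIDES A LOCAL QUESTION

A *local sentence with $k$ blocks* has the form

$$\Phi(\varepsilon):\qquad\exists x_1\in[-\varepsilon,\varepsilon]^{n_1}\ \forall x_2\in[-\varepsilon,\varepsilon]^{n_2}\ \cdots\ \Psi(\varepsilon,x_1,\dots,x_k),\tag{7}$$

where $\Psi$ is a Boolean combination of inequalities $f\ge0$ and each $f$ is a circuit in $(\varepsilon,x)$. Its size counts the formula and its circuits.

Let $\Sigma_k\mathbb R$ be the class of problems reducible in polynomial time to sentences over the real field with $k$ alternating blocks, the first existential. Thus $\Sigma_1\mathbb R=\exists\mathbb R$. Each of these classes lies in PSPACE (Canny, 1988; Renegar, 1992).

**Theorem 5.1** (The local theory is decidable). *For each $k$ there is a polynomial $\mathrm{poly}_k$, computable from $k$, such that the following hold.*

- *(i) A local sentence of size $s$ with $k$ blocks has the same truth value for all $0<\varepsilon<\exp(-\kappa(2^{\mathrm{poly}_k(s)}))$.*
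- *(ii) For rational sentences this value is decidable, uniformly in $k$. For a fixed list of computable real constants, it is decidable if and only if one can decide which integer polynomials vanish at those constants.*
- *(iii) For each fixed $k$, deciding this value for rational elementary sentences is $\Sigma_k\mathbb R$ complete.*

The proof converts the sentence into the sign of one continuous nested optimum. That optimum is always a critical value of a smooth function, so Sard's theorem and Proposition 3.2 keep it away from zero unless it vanishes. The required precision has exponentially many bits. The arithmetic geometric mean reaches it with polynomially many square roots (Appendix D).

**Corollary 5.2** (Exact decisions). *For rational elementary networks and circuits, each of the following questions is in $\exists\mathbb R$.*

- *(i) Does positive gain survive a zero audit for small $\varepsilon,b>0$?*
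- *(ii) Given rational $\alpha>0$ and $\gamma_0\ge0$, is $\gamma(\alpha)\le\gamma_0$? (Put $\gamma=\infty$ if $H\equiv0$.)*
- *(iii) Does the origin fail to be a local minimum of $f$?*

*The number $\gamma(\alpha)$, and the least adapter rank for which (i) or (ii) holds, are computable in polynomial time with an $\exists\mathbb R$ oracle. If $f\not\equiv0$ and $\nabla f(0)=0$, so is the largest $\tau$ for which $|f|=O(\|\nabla f\|^\tau)$ near zero. This $\tau$ satisfies $|f|\le e^\Lambda\|\nabla f\|^\tau$ on $\|x\|_\infty\le e^{-\Lambda}$, with $\Lambda=2^{\mathrm{poly}(s)}$.*

Question (i) is NP hard already for cubic scores (Anonymous, 2026, Theorem I.1).

## 6 SCOPE AND OUTLOOK

The results are local. They do not decide sentences at a fixed radius such as $1/2$, so they do not settle Tarski's problem itself. They also say nothing about distant parameters that happen to reproduce the reference law. The size of a network includes all the computation needed to produce its finite law, which is large if that law sums over long outputs.

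Rational weights alone need not give rational reference activations. For such networks the exponent bounds and the jet order remain unconditional, while the radius depends on (3). By Theorem 5.1(ii), the only missing ingredient for a decision procedure is a zero test for the constants of the forward pass.

The induction uses the triangular form of (2). We do not know whether the same bounds hold for arbitrary polynomial differential systems.

## A RELATED WORK

**Envelopes and valuations.** Preparation theory gives finite descriptions of parametric suprema (Buggenhout et al., 2026), and logarithmic limit sets in polynomially bounded structures are polyhedral (Alessandrini, 2013). The max–min form, and the use of dual linear programs to obtain it, come from Anonymous (2026). The valuation inequality (Wilkie, 1996; van den Dries, 1997) implies (4) with unspecified $N$ and $\Lambda$. None of these results gives a radius.

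**Effective bounds.** For polynomials with integer coefficients, explicit Łojasiewicz constants and separation radii are known (Solernó, 1991; Basu & Roy, 2010). For transcendental functions, effective theories bound numbers of components, multiplicities and exponents (Khovanskii, 1991; Gabrielov, 1995; Binyamini, 2024). Such counts have been applied to networks by Karpinski & Macintyre (1997) and Lezeau & Lotz (2026). They do not say how close to the reference a new component can appear. Josz & Ouyang (2026) compute exact Łojasiewicz exponents for structured problems, including linear networks.

**Decidability.** Unconditional procedures exist for a transcendental function of one distinguished variable (McCallum & Weispfenning, 2012), for a generic power function (Jones & Servi, 2011), and for decisions with a numerical tolerance (Gao et al., 2012). General Pfaffian algorithms assume a feasibility oracle (Gabrielov & Vorobjov, 2004). Effective Weierstrass division (van der Hoeven, 2019) suggests another route to decidability for germs, but we know of no radius or complexity bound obtained from it.

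**Devices in Appendix D.** Using a uniform exponent to exchange open and closed conditions follows Schaefer & Štefankovič (2024). Treating nonsmooth optima as smooth critical values follows Barbet et al. (2013). The fast logarithm is due to Brent (1976) and Salamin, and Allender et al. (2009) use such iterations to approximate constants in real computation.

## B PROOF OF THE MULTIPLICATIVE RELATION

### B.1 Elementary estimates

**Weights.** The weight of a product is at most the sum of the weights. A sum of $j$ terms adds at most $\log_2j$ to the largest weight, and differentiation at most doubles a weight. A determinant of order $j$ with entries of weight at most $T$ therefore has weight at most $jT+j\log_2j$. On the complex unit polydisc, a polynomial of weight at most $T$ is bounded by $e^{\kappa(T)}$.

**The domain of a chain.** Let the $P_{ji}$ have weight at most $T$, and put $L=ne^{\kappa(T)}$. For complex $x$ with $\|x\|_\infty<1/L$, the system

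$$\dot y_j=\sum_ix_iP_{ji}(tx,y),\qquad y(0)=0,$$

has a solution on $0\le t\le1$ that depends analytically on $x$ and obeys $\|y\|_\infty\le L\|x\|_\infty$. It extends the chain to this domain, where (2) persists by the identity theorem. Thus

$$\|\phi(x)\|_\infty\le L\|x\|_\infty.\tag{8}$$

Partial derivatives of Pfaffian functions are Pfaffian. Functions of format $s$ therefore have Lipschitz constants at most $\exp\kappa(2^{\mathrm{poly}(s)})$ on this domain.

**Circuits are chains.** List the nodes in order. Insert $(1+v)^{-1}-1$ before each logarithm and $e^{-cv-v^2}-1$ before each integral. The chain rule then gives (2), and each gate increases the largest weight by $O(1)$.

**Integer points of chambers.** Every chamber in $\mathbb R^k$ contains an integer vector $w$ with

$$\|w\|_\infty\le k!\,N^k.\tag{9}$$

Indeed, the polyhedron $\{\pm a\cdot w\ge1\}$, with the signs of the chamber, is nonempty and contains no line. Apply Cramer's rule to a vertex and clear its denominator.

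### B.2 The induction statement

Put $M=n+m$ and $T=2^{s+1}$. Introduce variables $y_1,\dots,y_m$ for the chain, and define

$$\omega_j=dy_j-\sum_iP_{ji}(x,y_1,\dots,y_j)\,dx_i,\qquad S_j=\{(x,y):\|x\|_\infty<1/L,\ y_i=\phi_i(x)\text{ for }i\le j\}.$$

The manifold $S_j$ has dimension $M-j$ and coordinates $x,y_{j+1},\dots,y_m$. Its tangent space is the common kernel of $\omega_1,\dots,\omega_j$.

Let $Q$ be a sufficiently large absolute integer multiple of $M^4$, and set

$$T_j=Q^{m-j}T,\qquad N=((M+1)T_0)^M,\qquad\Lambda_j=(4N)^j\Lambda_0.$$

We choose $\Lambda_0=\kappa(2^{\mathrm{poly}(s)})$ below, with $\Lambda_0\ge M+\log L$.

**Claim $j$.** *Let $p\in S_j$ satisfy $\|p\|_\infty\le e^{-\Lambda_j}$. Any $M-j+1$ polynomials $f_i$ of weight at most $T_j$ that are nonzero at $p$ satisfy $|\sum_ia_i\log|f_i(p)||\le\Lambda_j$ for some integer vector with $0<\|a\|_\infty\le N$.*

Claim $m$ and (8) give the first assertion of Theorem 3.1 for any $\Lambda\ge2\Lambda_m$.

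For the second assertion, recenter at any point $x^0$, adding $x^0$ and $\phi(x^0)$ to the constants. Weights at most doubled are still at most $T$, and $N$ does not depend on the constants. So (4) holds near every point with the same $N$, and a finite cover finishes the argument.

### B.3 The polynomial case

Consider the $(N+1)^{M+1}$ products $f^a=\prod_if_i^{a_i}$ with $0\le a_i\le N$. They lie in a real space of polynomials of dimension at most

$$((M+1)NT_0+1)^M\le N(N+1)^M.$$

Hence $\sum_a\lambda_af^a=0$ for some nonzero real vector $\lambda$. By Cramer's rule, each nonzero $\lambda_a$ can be taken to be a minor of the coefficient matrix, up to sign. These minors are polynomials in $\mathbf c$ of weight $N^{O(M)}$, so $|\log|\lambda_a||\le\kappa(N^{O(M)})$.

At $p$, the largest term of this vanishing sum is nonzero and is at most $(N+1)^{M+1}$ times the second largest in absolute value. The difference of their exponent vectors proves Claim $0$ once

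$$\Lambda_0\ge2\kappa(N^{O(M)})+(M+1)\log(N+1).$$

### B.4 Removing one function of the chain

Assume Claim $j-1$. Write $\Lambda=\Lambda_{j-1}$ and $d=M-j+1=\dim S_{j-1}$. Suppose that Claim $j$ fails for $f_1,\dots,f_d$ at $p\in S_j$.

**Making the functions coordinates.** Let $\xi_1,\dots,\xi_d$ be the coordinates of $S_{j-1}$. Replace $f_i$ by $f_i(1+\xi_i)^{\sigma_i}$, where $\sigma\in\{0,1\}^d$. This adds $\operatorname{diag}(\sigma_i/(1+\xi_i))$ to the Jacobian matrix of $(\log|f_i|)_i$ on $S_{j-1}$.

The determinant at $p$ is affine in each $\sigma_i$, and its coefficient of $\sigma_1\cdots\sigma_d$ is nonzero. We can therefore choose $\sigma$ so that it does not vanish. Each logarithm changes by at most one. The new vector $\zeta=(\log|f_i(p)|)_i$ thus satisfies

$$|a\cdot\zeta|>\Lambda_j-dN\ge3N\Lambda\qquad(a\in\mathbb Z^d,\ 0<\|a\|_\infty\le N).\tag{10}$$

**Choosing a ray.** Let $J$ be the determinant of the $M$ covectors $\omega_1,\dots,\omega_{j-1},df_1,\dots,df_d$. Then $J(p)\ne0$. For $w\in\mathbb Z^d$, Cramer's rule gives a polynomial vector field $Z$, linear in $w$, with

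$$\omega_i(Z)=0\quad(i<j),\qquad df_i(Z)=Jw_if_i\quad(i\le d).$$

As $w$ ranges over $\mathbb R^d$, $Z(p)$ ranges over the tangent space of $S_{j-1}$. That space contains $\partial/\partial y_j$, so $w\mapsto\omega_j(Z)(p)$ is a nonzero linear functional.

Take $w^0$ as in (9) in the chamber of $\zeta$. The vectors $2Nw^0$ and $2Nw^0+e_i$ all lie in that chamber, and the functional is nonzero on one of them. Fix this $w$ and put $R=\omega_j(Z)$, so that $R(p)\ne0$.

The polynomials $f_i$, $J$, $R$ and the entries of $Z$ have weight

$$O(MT_j+M\log N)=O(M^3T_j\log Q).$$

By the choice of $Q$, this is at most $QT_j=T_{j-1}$.

**Polynomials along the ray.** Let $p(t)$, $0\le t<t_*$, be the maximal integral curve of $Z/J$ from $p$ in

$$U=\{p'\in S_{j-1}:\|p'\|_\infty<e^{-\Lambda},\ J(p')\ne0\}.$$

Along it, $(\log|f_i|)_i=\zeta+tw$. Since $w$ is an integer point of the chamber of $\zeta$, (10) gives $|a\cdot(\zeta+tw)|>3N\Lambda+t$.

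Let $P$ have weight at most $T_{j-1}$, and suppose $P(p(t))\ne0$. Claim $j-1$, applied to $P,f_1,\dots,f_d$, gives a nonzero integer vector $(a_0,a)$ bounded by $N$ with

$$\big|a_0\log|P(p(t))|+a\cdot(\zeta+tw)\big|\le\Lambda.$$

Necessarily $a_0\ne0$. Therefore

$$\big|\log|P(p(t))|\big|\le\Lambda+N\|\zeta+tw\|_1.\tag{11}$$

According as $a$ is zero or not, we also have

$$\big|\log|P(p(t))|\big|\le\Lambda\qquad\text{or}\qquad\big|\log|P(p(t))|\big|\ge2\Lambda+t/N.\tag{12}$$

By (11) and continuity, $P$ is either identically zero on the curve or nowhere zero on it. In the second case it is bounded away from zero on bounded time intervals.

**The ray ends at the origin.** Apply (12) to each nonzero coordinate. The first alternative is impossible in $U$, so

$$\|p(t)\|_\infty\le e^{-2\Lambda-t/N}.$$

Together with (11) for $J$, this keeps the curve in a compact subset of $U$ on bounded time intervals. Hence $t_*=\infty$ and $p(t)\to0$.

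Each entry of $Z/J$ has constant sign or vanishes identically along the curve. So every $x_i(t)$ is monotone and has finite variation. Likewise $\omega_j(\dot p)=R/J$ has a constant nonzero sign.

**The contradiction.** Put $g(t)=y_j(t)-\phi_j(x(t))$. On $S_{j-1}$, the difference

$$P_{ji}(x,y_1,\dots,y_j)-P_{ji}(x,y_1,\dots,y_{j-1},\phi_j(x))$$

is $g$ times a function bounded along the curve. Consequently

$$\dot g=\omega_j(\dot p)+\psi(t)g,\qquad\int_0^\infty|\psi(t)|\,dt<\infty.$$

Thus $g(t)\exp(-\int_0^t\psi)$ is strictly monotone. It is zero at $t=0$ because $p\in S_j$. It tends to zero as $t\to\infty$ because $p(t)\to0$ and $\phi_j(0)=0$. This contradiction proves Claim $j$ and Theorem 3.1. □

## C FROM THE RELATION TO THE ENVELOPE

### C.1 Proof of Proposition 3.2

**One equation.** Substitute $v=v'/z_1$ and clear denominators with an even power of $z_1$. Replace each resulting inequality $f\ge0$ by

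$$z_1^2f=\sigma^2(1+f^2)$$

in a new variable $\sigma$. Replace each bound $|x_i|\le z_1$ by $x_i^2+\bar x_i^2=z_1^2$, and treat $v'$ in the same way.

Let $F(z,u)$ be the sum of the squared residuals, where $u\in\mathbb R^l$ collects all variables other than $z$. Then $z\in A$ exactly when $F(z,\cdot)$ has a zero, and every zero has $\|u\|_\infty\le z_1$. The functions

$$z_1,\dots,z_k,\quad F,\quad\partial F/\partial u_1,\dots,\partial F/\partial u_l\tag{13}$$

have format $\mathrm{poly}(s)$ and outnumber the variables by one. Take $N,\Lambda$ from Theorem 3.1 for this list, and put $\mathcal U=[-e^{-\Lambda},e^{-\Lambda}]^l$.

**A point with prescribed derivatives.** Suppose that a segment $\zeta(t)$, $0\le t\le1$, in the core of a positive chamber starts in $-\log A$ and ends outside it. Put $z(t)=e^{-\zeta(t)}$. Every coordinate of $z(t)$ is below $e^{-\Lambda}$. Hence $F$ has a positive lower bound on the segment times $\partial\mathcal U$, and also on $\{z(1)\}\times\mathcal U$.

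For large $\lambda$, put $\delta_i=\exp(-\lambda(N+1)^i)$ for $0\le i\le l$. The continuous function

$$t\longmapsto\min_{u\in\mathcal U}\Big(F(z(t),u)-\sum_{i\ge1}\delta_iu_i\Big)$$

is below $\delta_0$ at $t=0$ and above it at $t=1$. Choose $t$ where it equals $\delta_0$. A minimizer there has $\delta_0/2\le F\le2\delta_0$, so it is interior. It therefore satisfies $\partial F/\partial u_i=\delta_i$ for all $i$.

**The relation at that point.** Apply (4) to (13). Let $a'_0,\dots,a'_l$ be the coefficients of $F$ and its derivatives. If they are not all zero, then $\sum_ia'_i(N+1)^i$ is a nonzero integer. Their contribution to (4) then has absolute value at least $\lambda-N\log2$. This is impossible for large $\lambda$, since the segment is bounded.

So the relation involves only $z$, which contradicts the definition of the core. This proves (a).

For (b), use the constant $\varepsilon$ in place of $z_1$ in the substitutions and take $\mathcal U=[-2\varepsilon,2\varepsilon]^l$. Apply the second assertion of Theorem 3.1 on $[0,1]^k\times\mathcal U$. The rest is unchanged. □

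### C.2 Proof of Theorem 4.1

Apply Proposition 3.2(a) to $A=\{(z,g):\mathcal V(z)\ge g\}$, with coordinates $(\ell,\lambda)=-\log(z,g)$. Enlarge $\Lambda$ so that $\mathcal V\le1$ when $z_1\le e^{-\Lambda}$. Call a positive chamber *feasible* if its core lies in $-\log A$.

By (9), each positive chamber $C$ has an integer point $w_C>0$ with $\|w_C\|_\infty\le W=2^{\mathrm{poly}(s)}$. Adding $2\Lambda w_C$ to any point of $\overline C$ gives a point of the core. Put $R=2\Lambda W$.

For $\ell\ge0$, linear programming duality gives

$$\tau_C(\ell):=\min\{\lambda':(\ell',\lambda')\in\overline C,\ \ell'\ge\ell\}=\max_{v\in V_C}v\cdot\ell.$$

Here $V_C$ is the vertex set of

$$\{v\ge0:\ v\cdot\ell'\le\lambda'\text{ for all }(\ell',\lambda')\in\overline C\}.$$

This polyhedron contains zero and is bounded because $w_C>0$. Cramer's rule, applied first to the extreme rays of $\overline C$ and then to these vertices, shows that each vertex has $\mathrm{poly}(s)$ bits.

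Let $\tau$ be the minimum of $\tau_C$ over feasible chambers, with $\tau=\infty$ if there are none. Define $H$ from the corresponding sets $V_C$, so that $H(e^{-\ell})=e^{-\tau(\ell)}$. Let the integer $Q_*=2^{\mathrm{poly}(s)}$ bound every $\|v\|_1$. Now fix $\ell\ge R\mathbf 1$.

**Lower bound.** Take a feasible $C$ and a point $(\ell',\lambda')$ attaining $\tau(\ell)$. Its translate by $2\Lambda w_C$ lies in $-\log A$ and has budgets at most $e^{-\ell}$. Hence $\mathcal V(e^{-\ell})\ge e^{-\tau(\ell)-R}$.

**Upper bound.** Suppose $\mathcal V(e^{-\ell})=e^{-\lambda}>0$. Choose a positive chamber $C$ whose closure contains $(\ell-R\mathbf 1,\lambda)$. The translate of this point by $2\Lambda w_C$ has budgets at least $e^{-\ell}$ and asks for less gain. It therefore lies in $-\log A$, and $C$ is feasible. Thus

$$\lambda\ge\tau(\ell-R\mathbf 1)\ge\tau(\ell)-RQ_*.$$

These bounds give (6) for positive budgets after enlarging $\Lambda$. Compactness shows that $\mathcal V$ is continuous along decreasing sequences of budgets, and $H$ is continuous. So (6) extends to zero budgets. □

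### C.3 Proof of Corollary 4.2

**Dual variables.** For a score $h$, let $\bar h=h-\log\mathbb E_{p_0}e^h$, so that $q=p_0e^{\bar h}$. The projection $\pi_q$ is positive, and $\log(\pi_q/p_0)$ lies in the range of $K^\top$ (Csiszár, 1975). The Pythagorean identity and linear programming duality give

$$B(q)=\min_\eta\sum_iq_i\big(\bar h_i-(\overline{K^\top\eta})_i\big),\qquad\Gamma(q)=\max_\mu\min_i\big(\bar h_i+r\cdot\mu-(K^\top\mu)_i\big).\tag{14}$$

The expressions being optimized, and $D=\sum_iq_i\bar h_i$, are circuits in $x=(\vartheta,\eta,\mu)$ of size $\mathrm{poly}(s)$. They are elementary or rational whenever the network is.

In this paragraph, $C$ denotes factors at most $\exp\kappa(2^{\mathrm{poly}(s)})$. If $\|\vartheta\|_2\le\varepsilon\le e^{-\Lambda}$, then

$$\mathrm{KL}(\pi_q\|p_0)\le D\le\|\bar h\|_\infty\le C\varepsilon.$$

Pinsker's inequality gives $\|\log(\pi_q/p_0)\|_\infty\le C\sqrt\varepsilon$. By Cramer's rule, some optimal $\eta$ has norm at most $C\sqrt\varepsilon$. An optimal $\mu$ can be taken from a minimal optimal face of $\max\{r\cdot\mu:K^\top\mu\le\bar h\}$. That face is defined by a subsystem of equations, so it has a point of norm at most $C\varepsilon$.

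After enlarging $\Lambda$, both norms are at most $\varepsilon^{1/4}$. Use the costs $\|\vartheta\|_2^2$, $D$ and the first expression in (14), and the rewards in the second. Then

$$G(\varepsilon,b,\beta)=\mathcal V(\varepsilon^{1/4},\varepsilon^2,b,\beta),\tag{15}$$

and Theorem 4.1 proves (i).

**Exponents.** At fixed $\varepsilon$, (15) gives $\gamma(\alpha)=\tau(0,0,1,\alpha)$. Every breakpoint is the crossing of two lines whose coefficients have $\mathrm{poly}(s)$ bits. This proves (ii).

**Jets.** Use the same $N$ and $W$ for both networks, and suppose their scores agree through degree $W$. Their costs and rewards then differ by $O(\|x\|_\infty^{W+1})$. At the point $tw_C$, the radius is at most $e^{-t}$, while all budgets and the gain are at least $e^{-tW}$.

For large $t$, a feasible point for one network is therefore feasible for the other after doubling the budgets and halving the gain. This change stays in the core of $C$. The networks thus have the same feasible chambers, which proves (iii). □

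## D QUANTIFIERS AND COMPLEXITY

### D.1 Nested optima have a gap at zero

Fix a chain in $(\varepsilon,x)$, and take $0<\varepsilon<1/(2L)$. The polynomial $\chi(v)=3v-4v^3$ maps both $[-1,1]$ and $[-1/2,1/2]$ onto $[-1,1]$. We write $x_i=\varepsilon\chi(v_i)$, so that every optimum over $v$ is attained at an interior point.

A *term* is a polynomial in $\varepsilon$, a further variable $t$, the $\chi(v_i)$ and the chain values. Some $v_i$ may be absent from the chain. A *nested optimum with $k$ blocks* is formed in two stages. First combine finitely many terms by pointwise maxima and minima. Then successively maximize or minimize over $k$ blocks of the variables $v_i\in[-1,1]$. The result is locally Lipschitz in the remaining variables.

**Lemma D.1.** *Let $\mu$ be a nested optimum with $k$ blocks, built from at most $s$ terms of format $s$. There are $N=2^{\mathrm{poly}_k(s)}$ and $\Lambda=\kappa(2^{\mathrm{poly}_k(s)})$ such that one of the alternatives*

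$$\mu=0,\qquad\mu>t^N,\qquad\mu<-t^N\tag{16}$$

*holds in each of the following senses.*

*(a) For each fixed $\varepsilon$ and each fixed value of the free $v_i$, one alternative holds for all sufficiently small $t>0$.*

*(b) If no $v_i$ is free, one alternative holds throughout $0<\varepsilon<e^{-\Lambda}$, $0<t\le\varepsilon^N$.*

*Proof.* We use two facts about the generalized gradient $\partial\mu(p)$ of a locally Lipschitz function (Clarke, 1983, Sections 2.1, 2.3 and 2.5). It is the nonempty convex hull of limits of gradients taken outside any prescribed null set. It also contains the gradient of any function that is differentiable at $p$ and touches $\mu$ there from above or below.

**A smooth generating family.** Let $p$ denote the free variables. We construct a finite family of analytic functions $\mathcal L(p,w)$ with the following property. For every $p$ and $\xi\in\partial\mu(p)$, some member and some $w$ with $\|w\|_\infty\le1$ satisfy

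$$\mathcal L(p,w)=\mu(p),\qquad\nabla_w\mathcal L=0,\qquad\nabla_p\mathcal L=\xi.\tag{17}$$

It suffices to find a family satisfying (17) for $\xi=\nabla\mu(p)$ at almost every $p$. Compactness extends the property to limits of gradients. By Carathéodory's theorem, their convex combinations are then covered by the family of all functions

$$\mathcal L_0(p,w_0)+\sum_{i=1}^{\dim p}\lambda_i\big(\mathcal L_i(p,w_i)-\mathcal L_0(p,w_0)\big),\tag{18}$$

with the $\lambda_i$ included in $w$. The derivatives in $\lambda_i$ vanish because the selected values all equal $\mu(p)$.

A pointwise combination of terms agrees almost everywhere, in value and gradient, with one of its terms. This starts the construction.

Next let $\nu(p)=\max_v\mu(p,v)$ be differentiable at $p$, and choose an interior maximizer $v$. Then $\nu$ touches $\mu$ from above at $(p,v)$, so $(\nabla\nu(p),0)\in\partial\mu(p,v)$. Moving $v$ into $w$ gives (17) for $\nabla\nu(p)$. By Rademacher's theorem this covers almost every $p$, and we apply (18). Minima are treated in the same way.

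Each final $\mathcal L$ contains at most $(s+1)^{k+1}$ copies of terms. Give each copy its own chain variables, tied to $\varepsilon$ and $v$ by polynomial equations. The system

$$\nabla_w\mathcal L=0,\qquad\mathcal L^2=g^2\tag{19}$$

then has the form required by Proposition 3.2, with format $\mathrm{poly}_k(s)$.

**The gap.** By Sard's theorem, for fixed $p$ the system (19) is solvable only for a null set of $g$. It cannot be solvable throughout a core, since cores are open. It is therefore solvable at no point of a core. On the other hand, (17) solves it for some member at $g=|\mu(p)|$.

For (b), use Proposition 3.2(a) with $z=(\varepsilon,t,g)$. Let $N'$ be its exponent bound and put $N=2N'+1$. If $\varepsilon<e^{-\Lambda}$, $0<t\le\varepsilon^N$ and $0<g\le t^N$, then $-\log z$ lies in a core: in any relation, the last nonzero coefficient dominates the others by more than $\Lambda$. Hence $\mu=0$ or $|\mu|>t^N$ at every point of the region in (b). The region is connected and $\mu$ is continuous, so one alternative holds throughout.

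For (a), treat $\varepsilon$ and the free $v_i$ as constants. Apply the same argument with Proposition 3.2(b) and $z=(t,g)$. Its exponent bound does not depend on those constants. □

### D.2 Proof of Theorem 5.1(i) and (ii)

Say that $\mu$ *represents* a condition on $(\varepsilon,v)$ if the condition holds exactly when $\mu\ge0$ for all sufficiently small $t>0$. Write (7) using $k$ existential blocks separated by negations.

**The innermost block.** Write its matrix using conjunctions and disjunctions of atoms $f\ge0$ and $f>0$. Replace these atoms by $f$ and $f-t$, respectively. Replace conjunction by minimum and disjunction by maximum. The maximum over the block represents the existential condition.

**Negation.** If $\mu$ represents a condition, then $-\mu-t^N$ represents its negation, by Lemma D.1(a). The sign and the added power can be moved inside all maxima and minima.

**A further existential block.** If $\mu(\varepsilon,v,v',t)$ represents a condition, then

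$$\max_{v'}\ \min_{v''\in[-1,1]}\mu\big(\varepsilon,v,v',t\chi(v'')^2\big)\tag{20}$$

represents the existence of a suitable $v'$. Indeed, (20) is nonnegative exactly when one $v'$ makes $\mu$ nonnegative on all of $[0,t]$, and the endpoint zero is covered by continuity.

After a negation, the outermost operation of $\mu$ is a minimum. The minimum over $v''$ merges with it. We therefore obtain a nested optimum $\mu(\varepsilon,t)$ with $k$ alternating blocks, beginning with a maximum, that represents $\Phi(\varepsilon)$. Each of the $k$ stages increases the format polynomially, so its format is $\mathrm{poly}_k(s)$.

Lemma D.1(b) now proves (i). Choose $\varepsilon_0=2^{-2^j}<e^{-\Lambda}$, and put $t_0=\varepsilon_0^N$ and $\delta=t_0^N$. The lemma also gives

$$\Phi\text{ is true}\ \Rightarrow\ \mu(\varepsilon_0,t_0)\ge0,\qquad\Phi\text{ is false}\ \Rightarrow\ \mu(\varepsilon_0,t_0)<-\delta.\tag{21}$$

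Suppose the constants are computable and have a zero test, as rational constants do. Then an upper bound for (3) is computable by enumeration. The terms are computable and have explicit Lipschitz bounds. A finite grid therefore evaluates $\mu(\varepsilon_0,t_0)$ within $\delta/4$, which decides (21).

Conversely, $P(\mathbf c)=0$ is expressed by the local sentence $P(\mathbf c)\varepsilon=0$. This proves (ii). □

### D.3 Proof of Theorem 5.1(iii)

**A short formula for the logarithm.** Start from $(a_0,b_0)=(1,t)$ and iterate $(a,b)\mapsto((a+b)/2,\sqrt{ab})$. The common limit $\mathrm{AGM}(1,t)$ satisfies

$$\frac{\pi}{2\,\mathrm{AGM}(1,t)}=\log\frac4t+O(t)\qquad(t\downarrow0)$$

(Borwein & Borwein, 1987, Chapter 7). In one step, the ratio $\varrho=a/b$ changes to $\varrho'$ with $\varrho'\le\sqrt\varrho$ and $\varrho'-1\le(\varrho-1)^2/8$.

Let $\eta=2^{-2^j}$ and $\eta^3/2\le t\le2\eta^3$. After $j+2$ steps the ratio is at most two. After $j+1$ more it is $1+O(\eta^6)$. Thus $I(t)=1/a_{2j+3}$ satisfies $\frac\pi2I(t)=\log(4/t)+O(\eta^3)$. Uniformly for $|v|\le1/2$, it follows that

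$$\mathrm{Log}(v):=\eta\,\frac{I(\eta^3)-I(\eta^3(1+v))}{I(\eta^3)-I(\eta^3(1+\eta))}=\log(1+v)+O(\eta).$$

For large $j$ the error is at most $\sqrt\eta$. The value $\mathrm{Log}(v)$ is specified by $O(j)$ polynomial equations and sign conditions of bounded degree.

**Membership.** Introduce a variable in $[-1/2,1/2]$ for each circuit node. Impose arithmetic gates exactly. For a gate $y=\log(1+v)$, impose $|y-\mathrm{Log}(v)|\le\sqrt\eta$. For a gate $y=e^v-1$, impose $|v-\mathrm{Log}(y)|\le\sqrt\eta$.

The exact node values satisfy these constraints, by (8). Every solution is within $2^{\mathrm{poly}(s)}\sqrt\eta$ of the exact values, by induction over the gates. With $j=\mathrm{poly}_k(s)$, this error is below $\delta/4$. The numbers $\varepsilon_0,t_0,\delta$ and the powers introduced in Appendix D.2 need only polynomially many multiplications.

Now unfold the inequality $\mu(\varepsilon_0,t_0)>-\delta/2$ into $k$ quantifier blocks, using the approximate node values. Put all auxiliary variables in the innermost block. Attach their constraints by conjunction if that block is existential, and by implication if it is universal. By (21), the resulting sentence over the real field has the same truth value as $\Phi$. It is constructed in polynomial time.

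**Hardness.** In a sentence over the real field, replace each variable by $x/x'$ with $x,x'\in[-\varepsilon,\varepsilon]$ and $x'\ne0$. Move these guards into the matrix. Clear denominators with even powers, and multiply each atom by $\varepsilon$ so that it is a circuit. The resulting local sentence has the same blocks and the same truth value for every $\varepsilon>0$. □

### D.4 Proof of Corollary 5.2

Consider (5) for rational elementary circuits, with $\tau$ and $Q_*$ as in Appendix C.2. We first reduce the question $\tau(\ell)\le\gamma_0$, for rational $\ell\ge0$ and $\gamma_0\ge0$, to a local sentence with one block.

The bit bounds give an integer $t$ of polynomial length that clears the denominators of $\ell$ and $\gamma_0$, and that satisfies $t(\tau(\ell)-\gamma_0)>Q_*+1$ whenever $\tau(\ell)>\gamma_0$. Put $z_i=\varepsilon^{1+t\ell_i}$. Then $\mathcal V(z)\asymp\varepsilon^{\tau(\mathbf 1+t\ell)}$, and

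$$t\tau(\ell)\le\tau(\mathbf 1+t\ell)\le t\tau(\ell)+Q_*.$$

Hence $\tau(\ell)\le\gamma_0$ exactly when $\mathcal V(z)\ge\varepsilon^{t\gamma_0+Q_*+1}$ for all small $\varepsilon$. By repeated squaring this is an existential local sentence of polynomial size, so Theorem 5.1 places the question in $\exists\mathbb R$. Binary search and rational reconstruction then compute $\tau(\ell)$.

By (15), question (i) asks whether $\tau(0,0,0,1)=0$, and question (ii) asks whether $\tau(0,0,1,\alpha)\le\gamma_0$. Question (iii) is the local sentence $\exists x:f(x)<0$. The least rank is found by testing each rank up to the layer width.

Finally, take the cost $\|\nabla f\|_2^2$ and the reward $f^2$. Since $\nabla f(0)=0$, the chain rule gives circuits of polynomial size for both. Put $\tau=\tau(0,1)$. For $z_1,z_2\le1$, the envelope satisfies

$$z_1^{Q_*}z_2^\tau\le H(z)\le z_2^\tau.$$

Shrink the radius, using the Lipschitz bound of Appendix B.1, until $z_2=\|\nabla f(x)\|_2^2$ is in the range of (6). The upper bound then gives the stated inequality. The lower bound excludes every larger exponent on every neighborhood of zero. □
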